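\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\smin}{s_{\min}}
\newcommand{\hsmin}{\hat s_{\min}}
\newcommand{\cmin}{c_{\min}}
\newcommand{\cmax}{c_{\max}}
\newcommand{\efit}{\varepsilon_{\mathrm{fit}}}
\newcommand{\ens}{\varepsilon_{\mathrm{ns}}}
\newcommand{\eprj}{\varepsilon_{\mathrm{prj}}}

\newtheorem{theorem}{Theorem}
\renewcommand{\thetheorem}{\Alph{theorem}}
\newtheorem{lemma}{Lemma}

\title{There and Back: A Short Proof of Certified Recovery\\
in Multivariate Curve Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The spectrum of a mixture is a noisy weighted sum of a few component
profiles. Chang and Chen showed that a decomposition of such spectra
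which passes a certificate of fit and usage is the true decomposition
up to relabeling. Their proof takes twelve lemmas and handles exact
and noisy data separately. We prove the whole theorem, with its
original constants and fewer hypotheses, from a standard noise bound
and two short lemmas. The first says that accurate sparse fits of one
unit vector have a component in common. The second applies this from
the true pool to the learned pool, and then back. The round trip must
end where it began, which produces the relabeling, its injectivity,
and its error bound together. Exact recovery is the case of zero
error. The same lemma shortens the proof of large-sample consistency.
\end{abstract}

\section{Introduction}

A spectrometer pointed at a mixture returns one curve, although
several substances contributed to it. Multivariate curve resolution
(MCR) asks for the profile and the concentration of each substance,
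given many such curves. A good fit does not settle the question,
because many different sets of profiles fit equally well. One needs
conditions under which a proposed answer has to be the right one.

\citet{cc} give such conditions when each sample contains only a few
components. Their central result, the certified recovery theorem
(Theorem~2 there), covers a known pool of profiles, a learned pool
without noise, and a learned pool with noise. Most of the work goes
into the learned pool. They first develop the geometry of exact spans
and then rebuild it under noise. This involves inverting the learned
concentration matrix, perturbing singular values twice, counting the
dimension of a sum of spans, and arguing separately for injectivity,
supports, and signs.

This paper replaces those arguments by a round trip between the two
pools. It offers three things.
\begin{itemize}[leftmargin=2em,itemsep=2pt]
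\item \textbf{One proof for exact and noisy data.} All parts of the
theorem are proved with the original constants
(Theorem~\ref{thm:main}). The linear algebra consists of Pythagoras'
theorem, elementary norm inequalities, and the fact that $n-1$
homogeneous equations in $n$ unknowns have a nonzero solution.
\item \textbf{Fewer hypotheses.} The noisy case needs no floor on the
learned concentrations, no lower bound on the usage of every sample,
and only two of the five original noise inequalities. A component may
be isolated by any number of samples, where the original requires a
pair.
\item \textbf{The companion theorems.} For completeness we also give
short proofs of Theorems~1 and~3 of \citet{cc}. The second follows
from the round trip at zero error.
\end{itemize}

\section{Related Work}

\paragraph{How are two dictionaries matched?}
Uniqueness of sparse codes under the spark condition is due to
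\citet{de}. For a learned dictionary, the established plan is to match
the spans of supports and then intersect them \citep{aeb,hs}.
\citet{gh} make this plan stable under noise, using Friedrichs angles
and regular hypergraphs of supports. They assume no spark condition on
the learned dictionary, but restrict its size. We take three
ingredients from them: the singleton intersection property, the
passage from diverse samples to nearby spans, and the recovery of
codes from a matched dictionary. They also use the classical symmetry
of the gap between subspaces of equal dimension \citep[see][]{kato};
we prove the instance we need directly.

Two recent papers assume, as \citet{cc} do, that both dictionaries are
well conditioned on sparse vectors. \citet{nkl} match components
through pairs of supports that share one index. \citet{pkg} intersect
matched spans under a quantitative singleton intersection property.
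For exact data they also expand true profiles in the competing
dictionary and apply Hall's theorem. The noisy results of both papers
rest on density assumptions and do not state the finite-sample bounds
needed here. Our proof belongs to this line of work. Its contribution
is to use one lemma once in each pool, so that the matching and its
inverse are constructed together.

\paragraph{Noise and limits.}
The noise bound uses the Gaussian averaging trick of \citet{hkz}. The
consistency proof follows the compactness scheme of \citet{wald}, as
does that of \citet{cc}.

\section{The Model and the Certificate}
\label{sec:model}

\paragraph{The model.}
Fix a sparsity $k\ge1$. A \emph{pool} is a matrix $S$ with unit columns
$s_1,\dots,s_N\in\R^d$, called profiles. It has \emph{margin}
$\smin>0$ if
\begin{equation}
\|Sv\|\ge\smin\|v\|\qquad\text{for every $2k$-sparse }v.
\label{eq:margin}
\end{equation}
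This is the spark condition of \citet{cc}, and it forces $\smin\le1$.
The true pool always has margin $\smin$. The samples are
\[
x^{(m)}=Sc^{(m)}+\varepsilon^{(m)},\qquad m=1,\dots,M,
\]
where the code $c^{(m)}$ has support $J_m$ of size at most $k$ and
nonzero entries in $[\cmin,\cmax]$, with $\cmin>0$. The noise satisfies
$\E\exp\langle a,\varepsilon^{(m)}\rangle\le\exp(\sigma^2\|a\|^2/2)$ for
every $a\in\R^d$. A component is \emph{active} if it lies in some
$J_m$, and $K^*$ is the number of active components.

\paragraph{The certificate.}
A \emph{candidate} consists of a pool $\hat S$ with margin $\hsmin$,
sets $A_m$ of at most $k$ of its column indices (slots), and codes
$\hat c^{(m)}$ supported in $A_m$. It \emph{passes} at tolerance
$\efit$ if
\begin{equation}
\|x^{(m)}-\hat S\hat c^{(m)}\|\le\efit\ \text{ for all }m,
\qquad\quad
\sum_m|A_m|\le\sum_m|J_m|.
\label{eq:cert}
\end{equation}
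The second inequality is the \emph{usage bound}.

\paragraph{Separation.}
A collection of samples \emph{separates} if every active $i$ occurs in
one of them, and the supports $J_m$ in the collection that contain $i$
have intersection $\{i\}$. For example, it suffices to have for each
active $i$ two samples with $J_m\cap J_{m'}=\{i\}$.

\section{Why a Certified Solution Is the Truth}

\begin{theorem}[Certified recovery; informal]
\label{thm:main}
A passing candidate has the true supports and the true component
count, up to relabeling, in each of the following cases.
\begin{enumerate}[label=\emph{(\alph*)},itemsep=0pt]
\item The pool is known and the noise is small.
\item The pool is learned, there is no noise, the samples separate,
and the learned span of each sample contains its true span.
\item The pool is learned, the noise is small, and the samples that
recur in sufficiently varied proportions separate.
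\end{enumerate}
Profiles and concentrations are exact in \emph{(b)}, and obey explicit
error bounds otherwise.
\end{theorem}

Appendix~\ref{app:main} contains the formal statement and the complete
proof. The idea is as follows. By \eqref{eq:margin}, two accurate
sparse fits of one unit vector have almost the same coefficients. A
large coefficient in one fit therefore appears in all of them.

Start from a true profile $s_i$. Each sufficiently varied group of
samples containing $i$ gives a sparse fit of $s_i$ in the learned
pool, so these groups share a slot $j$. Each of them in turn gives a
sparse fit of $\hat s_j$ in the true pool. By separation, the only
component these fits can share is $i$. Thus $\hat s_j$ is close to
$\pm s_i$, and $j$ determines $i$. Once the pools are matched, every
sample is decoded as if the pool had been known.

\section{Discussion}

\paragraph{What the round trip replaces.}
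The outward step replaces the dimension counts of the original proof.
The return step needs no inverse matrix or singular-value
perturbation, and it makes injectivity automatic. One further use of
\eqref{eq:margin} gives supports, signs, and concentrations together.
This is why no prior bound or floor on the learned concentrations is
needed.

\paragraph{Scope.}
\citet{cc} state part (c) conditionally on their Conjecture~R. We
assume a weakening of its conclusion, and only for the candidate at
hand. That conclusion does not follow from the certificate. With
$k=2$, take the noiseless samples $e_1+e_2$, $e_2+e_3$, $e_1+e_3$ in
$\R^4$ and let the candidate be the truth. Their certificate holds and
every component has an isolating pair, but no support recurs, as the
conjecture would require. It should therefore be read as a hypothesis
on the data and the candidate. We make no claim about finding a
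passing candidate.

\appendix

\section{Formal Statement and Proof of Theorem~\ref{thm:main}
(Certified Recovery)}
\label{app:main}

We state the theorem, prove the two lemmas, and deduce its three
parts.

\paragraph{Notation.}
Write $V_J=\operatorname{span}(s_i:i\in J)$ and
$\hat V_A=\operatorname{span}(\hat s_j:j\in A)$, and let $P_J$ be the
orthogonal projection onto $V_J$. By \eqref{eq:margin},
$\dim V_J=|J|$ and $\dim\hat V_A=|A|$ for sets of size at most $2k$.
Fix $\alpha\in(0,1)$, put $n_{2k}=\sum_{t\le2k}\binom Nt$, and set
\[
\ens=2\sigma\sqrt{2\bigl(d\log5+\log\tfrac{2M}{\alpha}\bigr)},
\qquad
\eprj=2\sigma\sqrt{2\bigl(2k\log5+\log\tfrac{2Mn_{2k}}{\alpha}\bigr)}.
\]
Let $E$ be the event that $\|\varepsilon^{(m)}\|\le\ens$ and
$\|P_B\varepsilon^{(m)}\|\le\eprj$ for all $m$ and all $|B|\le2k$.

Fix $\gamma>0$. Sample $m$ is \emph{$\gamma$-spanned} if $|A_m|=|J_m|$
and there are $|J_m|$ samples with the same pair $(J_m,A_m)$ whose
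true codes, restricted to $J_m$, form a square matrix with least
singular value at least $\gamma$. The constants of part (c) are
$\bar\varepsilon=\efit+\ens$ and
\[
f=\frac{k\bar\varepsilon}{\smin\gamma-\sqrt k\,\bar\varepsilon},\quad
f'=f+\frac{2\sqrt{2k}\,f}{\smin},\quad
\hat C=\frac{k\cmax+\bar\varepsilon}{\hsmin},\quad
\kappa=\frac{\bar\varepsilon+\sqrt k\,\hat Cf'}{\smin}.
\]
A candidate \emph{recovers the supports through $\pi$} if $\pi$ is an
injection from active components to slots and $A_m=\pi(J_m)$ for all
$m$. This implies the correct count, $|\bigcup_mA_m|=K^*$.

\paragraph{Theorem~\ref{thm:main}, restated.}
In the model of \S\ref{sec:model}, $\Pr(E)\ge1-\alpha$. On $E$ the
following hold for all candidates simultaneously.

\emph{(a) (Known pool.)} Suppose $\ens\le\efit$ and
$\efit+\eprj<\cmin\smin$. Then the truth passes. Every passing
candidate with $\hat S=S$ recovers the supports through the identity,
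and
\[
\|\hat c^{(m)}-c^{(m)}\|\le(\efit+\eprj)/\smin\qquad\text{for all }m.
\]

\emph{(b) (Learned pool, no noise.)} Let $\sigma=\efit=0$, and suppose
the samples separate. Consider a passing candidate with nonnegative
codes and $V_{J_m}\subseteq\hat V_{A_m}$ for all $m$. It recovers the
supports through some $\pi$, with $\hat s_{\pi(i)}=s_i$ and
$\hat c^{(m)}_{\pi(i)}=c^{(m)}_i$ for all $m$ and $i\in J_m$.

\emph{(c) (Learned pool, noise.)} Suppose
$\sqrt k\,\bar\varepsilon<\smin\gamma$ and $\kappa<\cmin$. Consider a
passing candidate with nonnegative codes whose $\gamma$-spanned
samples separate. It recovers the supports through some $\pi$, and for
all $m$ and $i\in J_m$,
\[
\|\hat s_{\pi(i)}-s_i\|\le f',\qquad
\langle\hat s_{\pi(i)},s_i\rangle>0,\qquad
|\hat c^{(m)}_{\pi(i)}-c^{(m)}_i|\le\hat Cf'.
\]

\paragraph{Comparison with the original statement.}
Part (a) is Theorem~2(a) of \citet{cc}. In (b), the span inclusion is
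their condition (C7), and separation follows from their (C6). In (c),
Conjecture~R supplies for each active $i$ two $\gamma$-spanned samples
with $J_m\cap J_{m'}=\{i\}$, so those samples separate. Our two
inequalities are the first and fourth of their window. Their
conclusions, $\dist(\hat s_{\pi(i)},\R s_i)\le f'$ and concentration
error at most $\kappa+\hat Cf'$, follow from ours. When $k=1$, their
conditions (C9) and (C11) give $|A_m|=|J_m|$. Every sample with
nonempty support is then $\cmin$-spanned by itself, so this case is
unconditional here too. Their reuse corollary is (a) with $M=1$ over
the active profiles.

\medskip
If no component is active, the usage bound makes every $A_m$ empty and
there is nothing to recover. We assume below that some component is
active.

\subsection*{Layer I: one pool}

\begin{lemma}[Common support]
\label{lem:common}
Let $S$ be a pool with margin $\smin$, and let $\delta\ge0$ satisfy
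$\rho:=\sqrt8\,k\delta/\smin<1$. Suppose a unit vector $y$ is within
$\delta$ of $V_J$ for every $J$ in a nonempty family of sets of size
at most $k$. Then the intersection $I$ of the family is nonempty. If
$I=\{i\}$, then $\|y-\tau s_i\|\le\rho$ for some $\tau\in\{\pm1\}$.
\end{lemma}

\begin{proof}
Fix $J$ in the family and write $P_Jy=Sa$ with $a$ supported in $J$.
Each $l\in J\setminus I$ is missing from some member $J'$. Writing
$P_{J'}y=Sa'$ in the same way, \eqref{eq:margin} gives
$|a_l|\le\|a-a'\|\le2\delta/\smin$. Deleting these entries of $a$
moves $Sa$, inside $V_J$, to a point of $V_I$. By Pythagoras' theorem,
\[
\dist(y,V_I)^2\le\delta^2+\bigl(2(k-|I|)\delta/\smin\bigr)^2.
\]
If $I=\emptyset$, the left side is $1$ and the right side is at most
$\rho^2<1$, a contradiction. If $I=\{i\}$, the right side is at most
$\rho^2/2$ and the left side is $1-t^2$, where
$t=|\langle y,s_i\rangle|$. Hence
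$\min_\tau\|y-\tau s_i\|^2=2-2t\le2(1-t^2)\le\rho^2$.
\end{proof}

\subsection*{Layer II: two pools}

Call sample $m$ \emph{$\delta$-covered} if $|A_m|\le|J_m|$ and every
unit vector of $V_{J_m}$ is within $\delta$ of $\hat V_{A_m}$. The next
lemma is deterministic and allows infinitely many samples.

\begin{lemma}[Round trip]
\label{lem:trip}
Suppose a candidate has nonnegative codes with
$\|Sc^{(m)}-\hat S\hat c^{(m)}\|\le\epsilon$ for all $m$, and that its
$\delta$-covered samples separate. Put
\[
\rho=\frac{\sqrt8\,k\delta}{\smin},\qquad
r=\frac{\epsilon+k\cmax\rho}{\hsmin}.
\]
If $r<\cmin$, then $\rho<1$, and there is an injection $\pi$ from
active components to slots such that, for all $m$ and $i\in J_m$,
\[
\|\hat s_{\pi(i)}-s_i\|\le\rho,\qquad
\pi(i)\in A_m,\qquad
|\hat c^{(m)}_{\pi(i)}-c^{(m)}_i|\le r.
\]
\end{lemma}

\begin{proof}
From $r<\cmin\le\cmax$ we get $\rho<\hsmin\le1$. So
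$\sqrt8\,k\delta=\smin\rho$ is less than both margins, and
Lemma~\ref{lem:common} applies in either pool.

\emph{Step 1 (there).} Fix an active $i$. The vector $s_i$ is within
$\delta$ of $\hat V_{A_m}$ for every covered sample with $i\in J_m$. By
Lemma~\ref{lem:common} in the learned pool, these sets $A_m$ share a
slot $j$. Put $\pi(i)=j$.

\emph{Step 2 (back).} Consider any covered sample with $j\in A_m$. Ask
that the orthogonal projection of $v\in V_{J_m}$ onto $\hat V_{A_m}$ be
a multiple of $\hat s_j$. This imposes $|A_m|-1<\dim V_{J_m}$
homogeneous linear equations, so it has a unit solution $v$. Since $v$
and $\hat s_j$ are both unit vectors,
\[
\dist(\hat s_j,V_{J_m})\le\dist(\hat s_j,\R v)
=\dist(v,\R\hat s_j)\le\delta.
\]
By Lemma~\ref{lem:common} in the true pool, the set
\[
I_j=\bigcap\{J_m:\ m\text{ is covered and }j\in A_m\}
\]
is nonempty. By Step~1 this intersection includes every covered
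support containing $i$, so separation forces $I_j=\{i\}$. Thus $j$
determines $i$, and $\pi$ is injective. The same lemma gives a sign
$\tau_i$ with $\|\hat s_{\pi(i)}-\tau_is_i\|\le\rho$.

\emph{Step 3 (decoding).} Take any sample, with codes $c$ and
$\hat c$, and let $\tilde c=\sum_{i\in J_m}\tau_ic_ie_{\pi(i)}$. Then
$\|\hat S\tilde c-Sc\|\le k\cmax\rho$. Both $\hat c$ and $\tilde c$ are
$k$-sparse, so the margin of $\hat S$ gives
$\|\hat c-\tilde c\|\le r<\cmin$. For $i\in J_m$, the entry
$\hat c_{\pi(i)}$ is therefore nonzero and has sign $\tau_i$. Hence
$\pi(i)\in A_m$ and $\tau_i=1$, and the stated bounds follow.
\end{proof}

\subsection*{Assembly}

\begin{proof}[Proof that $\Pr(E)\ge1-\alpha$]
The case $\sigma=0$ is trivial. Otherwise let $P$ be a fixed
orthogonal projection of rank at most $n$, and let $g$ be a standard
Gaussian vector independent of the noise vector $\varepsilon$.
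Averaging in the two possible orders,
\[
\E\,e^{\|P\varepsilon\|^2/4\sigma^2}
=\E\,e^{\langle Pg,\varepsilon\rangle/(\sqrt2\sigma)}
\le\E\,e^{\|Pg\|^2/4}\le2^{n/2}.
\]
For $p\in(0,1)$, Markov's inequality shows that $\|P\varepsilon\|^2$
exceeds $8\sigma^2(n\log5+\log\frac1p)$ with probability at most
$2^{n/2}5^{-2n}p^2\le p$. Use $n=d$, $p=\alpha/(2M)$ for the $M$ norms,
use $n=2k$, $p=\alpha/(2Mn_{2k})$ for the $Mn_{2k}$ projections, and
take a union bound.
\end{proof}

\begin{proof}[Proof of part (a)]
The truth passes because $\ens\le\efit$. For a passing candidate, fix
$m$, drop the superscripts, and put $B=J_m\cup A_m$. Then
$S(c-\hat c)=P_B(x-S\hat c)-P_B\varepsilon$, so
\[
\smin\|c-\hat c\|\le\efit+\eprj<\smin\cmin.
\]
This is the error bound, and it shows that $\hat c_i\ne0$ for
$i\in J_m$. Thus $J_m\subseteq A_m$ for all $m$, and the usage bound
forces equality.
\end{proof}

\begin{proof}[Proof of part (b)]
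The span inclusion gives $|A_m|\ge|J_m|$ for all $m$, and the usage
bound forces equality. Every sample is therefore $0$-covered. Apply
Lemma~\ref{lem:trip} with $\epsilon=\delta=0$, so that $\rho=r=0$. The
inclusions $\pi(J_m)\subseteq A_m$ are between sets of equal size.
\end{proof}

\begin{proof}[Proof of part (c)]
\emph{Step 1 (spanned samples are covered).} On $E$ we have
$\|Sc^{(m)}-\hat S\hat c^{(m)}\|\le\bar\varepsilon$ for all $m$. Let $m$
be $\gamma$-spanned by samples $m_t$. A unit vector $v\in V_{J_m}$ can
be written as $\sum_tz_tSc^{(m_t)}$, where $1\ge\smin\gamma\|z\|$. The
vector $\sum_tz_t\hat S\hat c^{(m_t)}$ lies in $\hat V_{A_m}$, and its
distance from $v$ is at most
\[
\bar\varepsilon\,\|z\|_1\le
\delta:=\frac{\sqrt k\,\bar\varepsilon}{\smin\gamma}.
\]
So $m$ is $\delta$-covered, and the $\delta$-covered samples separate.

\emph{Step 2 (constants).} Define $\rho$ and $r$ as in
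Lemma~\ref{lem:trip}, with $\epsilon=\bar\varepsilon$. Since
$\sqrt k\,\bar\varepsilon<\smin\gamma$, we have $f\ge\sqrt k\,\delta$,
and hence $\rho\le f'-f$. A least singular value is at most the norm
of a column, so $\gamma\le\sqrt k\,\cmax$ and
$\bar\varepsilon\le\cmax\delta\le\cmax f$. Therefore
\[
r\le\frac{k\cmax(f+\rho)}{\hsmin}\le\hat Cf'\le\kappa<\cmin.
\]
Lemma~\ref{lem:trip} now gives both error bounds. The inner product is
positive because $\rho<1$. Finally, the usage bound turns
$\pi(J_m)\subseteq A_m$ into equality.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. The remaining
appendices concern the two companion theorems and were not used above.

\section{Formal Statement and Proof of Theorem~\ref{thm:usage}
(Minimal Usage)}

This is Theorem~1 of \citet{cc}. The proof condenses theirs by using
one direction per component for addition, removal, and nonnegativity.
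It needs only the tail bound
$\Pr(|\langle\varepsilon,u\rangle|>\sigma t)\le2e^{-t^2/2}$ for unit
$u$.

\paragraph{Notation.}
Put $L=\sqrt{2\log(6NM/\alpha)}$ and
\[
\ell_\lambda(A;x)=\min\{\|x-Sa\|^2:a\ge0,\ \supp a\subseteq A\}
+\lambda|A|.
\]

\begin{theorem}
\label{thm:usage}
\emph{(a)} Among sets $A_m$ with $Sc^{(m)}\in V_{A_m}$, the true
supports uniquely minimize $\sum_m|A_m|$.

\emph{(b)} Suppose $\cmin\smin>2\sigma L$ and
\[
\Delta:=\min\{\lambda-\sigma^2L^2,\ (\cmin\smin-\sigma L)^2-\lambda\}>0.
\]
With probability at least $1-\alpha$, for all $m$, adding one element
to $J_m$ or removing one raises $\ell_\lambda(\,\cdot\,;x^{(m)})$ by at
least $\Delta$. If $\sigma=0$, then $J_m$ is the unique minimizer among
sets of size at most $k$.
\end{theorem}

\begin{proof}
Fix a sample and drop its index. If $Sc\in V_A$ and $|A|\le|J|$, then
\eqref{eq:margin} forces $A=J$. This proves (a).

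For each $j$, let $w_j$ be the part of $s_j$ orthogonal to
$V_{J\setminus\{j\}}$. By \eqref{eq:margin}, $\|w_j\|\ge\smin$. Put
$u_j=w_j/\|w_j\|$. With probability at least $1-\alpha$, the bound
$|\langle\varepsilon,u_j\rangle|\le\sigma L$ holds for all $NM$ choices
of sample and component. Then
\[
b_j:=\langle x,u_j\rangle=c_j\|w_j\|+\langle\varepsilon,u_j\rangle
\]
satisfies $b_j\ge\cmin\smin-\sigma L>0$ for $j\in J$, and
$|b_j|\le\sigma L$ otherwise. In unconstrained least squares,
adjoining $j$ to $J\setminus\{j\}$ lowers the squared residual by
$b_j^2$ and gives $j$ the coefficient $b_j/\|w_j\|$. So the
unconstrained fit on $J$ is nonnegative, and each single change costs
at least $\Delta$. Imposing nonnegativity can only raise the cost of a
competing set.

If $\sigma=0$ and $|A|\le k$, then \eqref{eq:margin} bounds the squared
residual on $A$ below by $|J\setminus A|\,\cmin^2\smin^2$. Hence
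\[
\ell_\lambda(A;x)-\ell_\lambda(J;x)\ge
|J\setminus A|\,(\cmin^2\smin^2-\lambda)+|A\setminus J|\,\lambda,
\]
which is positive unless $A=J$.
\end{proof}

\section{Formal Statement and Proof of Theorem~\ref{thm:limits}
(Large Samples)}

This is Theorem~3 of \citet{cc}. Part (a), the extraction of limit
points, and the null-set argument follow their proof.
Lemma~\ref{lem:trip} replaces their second matching argument, and the
component count is read directly from the limit points.

\paragraph{Notation.}
Let $\Omega$ be the compact set of $k$-sparse vectors in $\R^N$ with
nonzero entries in $[\cmin,\cmax]$. A \emph{process} $G=(S,\mu)$ is a
pool with margin $\smin$ together with a law $\mu$ on $\Omega$. With
the weak topology on laws, the processes form a compact metrizable
space. For $c\sim\mu$ with support $J$, and independent noise
$\varepsilon$, define:
\begin{itemize}[itemsep=0pt]
\item $G_x$, the law of $Sc+\varepsilon$;
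\item $U(G)=\E|J|$ and $p_j(G)=\Pr(j\in J)$;
\item $T(G)$, the law of the unlabeled set $\{(s_j,c_j):j\in J\}$,
where sets carry the Hausdorff metric and the empty set is isolated.
\end{itemize}
These depend continuously on $G$: the support is locally constant on
$\Omega$, and both $Sc$ and the unlabeled set are uniformly continuous
in $(S,c)$. Let $\beta$ be the bounded-Lipschitz metric, which
metrizes weak convergence. The distance between processes used by
\citet{cc} is $\beta(T(G),T(G'))$.

The samples are i.i.d.\ from $G^*=(S,\mu^*)$, with empirical law
$\mathbb D_M$. A component is now active if $p_i(G^*)>0$. Let $K^*$ be
the number of active components and $p_{\min}$ the least of their
probabilities. Put
\[
\beta_M=\beta(G^*_x,\mathbb D_M),\qquad
F_M(G)=\beta(G_x,\mathbb D_M)+\lambda_MU(G).
\]

\begin{theorem}
\label{thm:limits}
\emph{(a)} Let the noise be $\mathcal N(0,\sigma^2I)$ with $\sigma>0$,
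and let at least two supports have positive probability; no margin is
needed. Almost surely, $\|\varepsilon^{(m)}\|$ exceeds any fixed level
infinitely often. Every estimator finds all $M$ supports with
probability at most $(1-q)^M$, where
$q=1-\E\max_A\Pr(J=A\mid x)\in(0,1)$.

\emph{(b)} Assume the following.
\begin{enumerate}[label=\emph{(D\arabic*)},leftmargin=3.5em,itemsep=0pt]
\item The noise law is known and its characteristic function has no
zero.
\item For each active $i$, two supports of positive probability meet
in $\{i\}$.
\item Given its support, the code has an absolutely continuous law.
\item The estimators $\hat G_M$ are measurable and satisfy
$F_M(\hat G_M)\le\inf F_M+\eta_M$, where
$\lambda_M,\eta_M\downarrow0$ and $(\beta_M+\eta_M)/\lambda_M\to0$
almost surely.
\end{enumerate}
Then, almost surely, $\beta(T(\hat G_M),T(G^*))\to0$ and
$\#\{j:p_j(\hat G_M)>p_{\min}/2\}=K^*$ for all large $M$.
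\end{theorem}

\begin{proof}[Proof of part (a)]
The first claim follows from the second Borel--Cantelli lemma. Given
the data, the supports are independent, so the conditional probability
of success is at most $\prod_m\max_A\Pr(J_m=A\mid x^{(m)})$. This
product has mean $(1-q)^M$. The Gaussian density is positive
everywhere, so two supports have positive posterior probability at
every $x$. Each factor thus lies in $(0,1)$, and so does $q$.
\end{proof}

\begin{proof}[Proof of part (b)]
\emph{Step 1 (limit points).} Work on the almost sure event in (D4),
where $\beta_M\to0$. Comparison with $G^*$ gives
\[
\beta((\hat G_M)_x,\mathbb D_M)+\lambda_MU(\hat G_M)
\le\beta_M+\eta_M+\lambda_MU(G^*).
\]
Let $G=(\hat S,\hat\mu)$ be a subsequential limit of $\hat G_M$. The
right side tends to zero, so $G_x=G^*_x$. Dividing by $\lambda_M$
gives $U(G)\le U(G^*)$. Cancelling the characteristic function of the
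noise shows that the two noiseless laws agree. The map $\hat S$ is
injective on the compact set $\Omega$, so it has a continuous inverse
on its image. For $c\sim\mu^*$, the equation $\hat S\hat c=Sc$
therefore defines almost surely a code $\hat c\in\Omega$ with law
$\hat\mu$. Write $J=\supp c$ and $A=\supp\hat c$.

\emph{Step 2 (round trip).} By (D3), $Sc$ almost surely avoids those of
the finitely many subspaces $V_J\cap\hat V_B$ that are proper in $V_J$.
Hence $V_J\subseteq\hat V_A$ and $|A|\ge|J|$ almost surely. Since
$U(G)\le U(G^*)$, we have $|A|=|J|$ almost surely. Discard these null
sets and the supports of probability zero, and regard the remaining
draws as samples. They are $0$-covered, and they separate by (D2).
Lemma~\ref{lem:trip} with $\epsilon=\delta=0$ gives
$\hat s_{\pi(i)}=s_i$, $A=\pi(J)$, and $\hat c_{\pi(i)}=c_i$ for
$i\in J$.

\emph{Step 3 (conclusion).} It follows that $T(G)=T(G^*)$. Moreover,
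exactly $K^*$ of the numbers $p_j(G)$ are at least $p_{\min}$, and the
rest are zero. By continuity, both claims hold along every convergent
subsequence. By compactness, they hold along the whole sequence.
\end{proof}

\end{document}
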